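# Accumulation of Inaccuracies in Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When all conditional probabilities of a Bayesian belief network are slightly wrong, the errors may reinforce one another. We show that the graph parameters that govern the cost of inference also govern this accumulation. Consider networks with $n$ nodes, at most $k$ values per variable, evidence whose probability is bounded away from zero, and arbitrary relative errors of size $\varepsilon$ in all assessments. If the moral graph has pathwidth $w$, the output changes by at most $\varepsilon$ times a polylogarithmic function of $n$. If it has treewidth $w$, the change is $O(\varepsilon n^{1/2-\gamma})$, where $\gamma>0$ depends only on $k$ and $w$. For large $w$, the best possible power of the logarithm is $k^{\Theta(w)}$ and the best possible $\gamma$ is $k^{-\Theta(w)}$. If the number of predecessors per node is also bounded, every minor-closed class of graphs falls into one of three regimes: polylogarithmic accumulation, polynomial accumulation with an exponent below one half, or accumulation of order $\sqrt n$. The upper bounds extend to improbable evidence, with an explicit and unavoidable dependence on its probability.

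## 1 Introduction

A Bayesian belief network combines a digraph with a large number of conditional probabilities. The digraph can often be obtained with some confidence. The probabilities are estimated from limited data or elicited from experts, and few of them are exactly right. A user therefore needs to know how far the output can be trusted when all of them are somewhat off.

Sensitivity analysis addresses this question. Coupé and Van der Gaag showed that the digraph identifies the assessments that cannot influence a probability of interest. They also showed that this probability is a quotient of two linear functions in each of the other assessments [Coupé & Van der Gaag, 2002]. Their results describe the effect of a single inaccuracy completely. They leave open how large the joint effect of all inaccuracies can be, and the authors name the general reliability of a network's output as a subject for further study.

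In this paper, we show that qualitative considerations also determine the worst case of the joint effect. Each table by itself can shift the output by an amount of order $\varepsilon$, so adding the separate bounds gives order $\varepsilon n$. For evidence that is not too improbable, a standard martingale inequality improves this to $\varepsilon\sqrt n$. Our main results are that bounded pathwidth and bounded treewidth each force a smaller order of growth, whatever the directions of the arcs and however close the assessments are to zero or one. The table gives the factor by which $\varepsilon$ can be amplified, for at most $k$ values per variable and evidence of probability bounded away from zero. Factors independent of $n$ are omitted, and $w\ge2$.

| Moral graph | Upper bound | Attained by some network as $\varepsilon\to0$ |
|---|---|---|
| pathwidth $\le w$ | $(\ln n)^{k^{w+1}}$ | $(\ln n)^{\lfloor k^{\lfloor w/2\rfloor}/2\rfloor-1}$ |
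| treewidth $\le w$ | $n^{1/2-c\,k^{-5w-19}}$ | $n^{1/2-C\,k^{-2\lfloor (w+1)/3\rfloor}}$ |
| arbitrary | $n^{1/2}$ | $n^{1/2}$ |

The paper is organised as follows. Section 2 introduces total sensitivity. Sections 3 and 4 treat bounded pathwidth and bounded treewidth. Section 5 classifies the minor-closed classes of graphs and discusses the role of the evidence. Section 6 compares the results with previous work, and Section 7 concludes. The two longest proofs are given in the appendix.

## 2 Total sensitivity of a belief network

We consider a belief network $B$ with nodes $V_1,\dots,V_n$, numbered in topological order. Each takes at most $k$ values, where $k\ge2$. Writing $\pi(V_j)$ for the predecessors of $V_j$, the network defines the distribution $\Pr=\prod_j p(V_j\mid\pi(V_j))$. A node and its predecessors form a *family*. The *moral graph* joins any two nodes that share a family. The *skeleton* is the digraph with its directions removed, and a *polytree* is a network whose skeleton is a forest.

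A *tree decomposition* of a graph is a tree of node sets, called *bags*, such that every edge lies in a bag and the bags containing any given node form a non-empty subtree. Its width is the size of the largest bag minus one. The *treewidth* is the least width of a tree decomposition, and the *pathwidth* is the least width of one whose tree is a path. In a decomposition of the moral graph, every family lies in some bag.

The probability of interest is $\Pr(v_r\mid o)$, where $v_r$ is a value of $V_r$ and $o$ is an instantiation of some nodes with $\Pr(o)>0$. We put
$$L=1+\ln\frac1{\Pr(o)}.$$
The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. We write $\mathrm E[X;F]$ for the expectation of $X$ times the indicator of the event $F$.

**Definition 2.1** *For a conditional probability $x$ of $B$, let $f_x$ be the function that expresses $\Pr(v_r\mid o)$ in $x$ when the complementary probabilities are varied proportionally. The* total sensitivity *of $\Pr(v_r\mid o)$ is*
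$$T=\sum_{x:\,0<x<1} x(1-x)\,|f_x'(x)| .$$
*An* $\varepsilon$-perturbation *of $B$ is a network on the same digraph whose conditional probabilities $p'$ all satisfy $e^{-\varepsilon}p\le p'\le e^{\varepsilon}p$.*

Each $f_x$ is a quotient of two linear functions, and only nodes in the sensitivity set of $V_r$ contribute to $T$ [Coupé & Van der Gaag, 2002]. The factor $x(1-x)$ measures deviations on the log-odds scale. Note that a perturbation leaves zeroes unchanged.

A *direction* $\theta$ assigns a number $\theta(v,\pi)\in[0,1]$ to every entry of every table. It defines networks $B_t$, with distributions $\Pr_t$, by
$$p_t(v\mid\pi)\propto p(v\mid\pi)\,e^{t\theta(v,\pi)} .$$
For $t\ge 0$, the network $B_t$ is a $t$-perturbation. Conversely, every $\varepsilon$-perturbation equals $B_{2\varepsilon}$ for the direction $\theta=(\varepsilon+\ln(p'/p))/(2\varepsilon)$, taken to be zero where $p=0$.

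The derivative of $\Pr_t(v_r\mid o)$ at $t=0$ is linear in $\theta$. Its coefficients are the numbers $x(1-x)f_x'(x)$, which sum to zero within each conditional distribution. Hence $T$ is twice the largest derivative over all directions.

For an instantiation $e$ with $\Pr(e)>0$, we write
$$\Delta(e)=\frac{d}{dt}\ln{\Pr}_t(e)\Big|_{t=0}=\mathrm E\Big[\sum_j s_j\,\Big|\,e\Big],$$
where $s_j=\theta(V_j,\pi(V_j))-\mathrm E[\theta(V_j,\pi(V_j))\mid\pi(V_j)]$. Clearly $|\Delta(e)|\le n$. Replacing $\theta$ by $1-\theta$ changes the sign of $\Delta(e)$, so one-sided bounds suffice.

**Definition 2.2** *Let $g$ be a positive non-decreasing function on $[2,\infty)$. A digraph on $n$ variables* admits the rate *$g$ if*
$$|\Delta(e)|\le g(2+n/m)\,\Big(m+\ln\frac1{\Pr(e)}\Big)$$
*for all tables, all directions, all $e$ with $\Pr(e)>0$, and all integers $m\ge1$.*

A rate bounds finite deviations as well as derivatives. It thus accounts for the interactions of every order among the assessments.

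**Lemma 2.3** *Suppose that the digraph of $B$ admits the rate $g$. Then $T\le18\,L\,g(2+n/L)$. Moreover, for every $\varepsilon>0$, the distribution $\Pr'$ of every $\varepsilon$-perturbation satisfies*
$$|{\Pr}'(v_r\mid o)-\Pr(v_r\mid o)|\le50\,\varepsilon\,L\,g(2+n/L).$$

**Proof.** Let $G=g(2+n/L)$ and $m=\lceil L\rceil$. Fix a direction, and put $f(t)=\Pr_t(v_r\mid o)$ and $u(t)=m+\ln(1/\Pr_t(o))$. If $f(0)=0$, then $f$ vanishes identically. Otherwise, we apply Definition 2.2 in $B_t$ to $o$ and to $v_r\wedge o$, and find
$$|u'|\le Gu,\qquad |f'|\le fG\,\big(2u+\ln(1/f)\big)\le3Gu .$$
Since $u(0)\le3L$, the bound on $T$ follows. If $2\varepsilon G\le1$, then $u\le3eL$ on $[0,2\varepsilon]$, and integration gives the second bound. If $2\varepsilon G>1$, that bound is trivial. □

The following standard estimate is our point of comparison.

**Proposition 2.4** *Every acyclic digraph admits the rate $g(y)=\sqrt y$.*

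**Proof.** Given the earlier nodes, $s_j$ has mean zero and lies in an interval of length one. Hoeffding's lemma gives $\mathrm E\exp(\lambda\sum_js_j)\le\exp(\lambda^2n/8)$. By Jensen's inequality, $\lambda\Delta(e)\le\lambda^2n/8+\ln(1/\Pr(e))$. Take $\lambda=\sqrt{m/n}$. □

## 3 Accumulation under bounded pathwidth

In a network of small pathwidth, influences may travel back and forth along the decomposition. To handle this, we represent the network by a product of independent random matrices. All random matrices and scores below take finitely many values.

**Definition 3.1** *A* unit score *is a random variable of mean zero whose values lie in an interval of length one. A* Boolean sequence *is a sequence of independent pairs $(M_i,s_i)$, where $M_i$ is a random $K\times K$ matrix and $s_i$ is a unit score, such that every product of one or more consecutive matrices always has entries in $\{0,1\}$. Its* compressed score *is*
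$$Y=\mathrm E\Big[\sum_i s_i\,\Big|\,M_1M_2\cdots\Big].$$

**Lemma 3.2** *For every $K$ there is a constant $C_K$ with the following property. For all $n\ge2$, every Boolean sequence of length at most $n$ whose matrices always have rank at most $r$ satisfies*
$$\mathrm E\exp\big(Y/(C_K\ln n)^r\big)\le2 .$$

**Proof (Sketch).** As long as multiplication does not lower the rank, it acts injectively on the partial products. Under injective steps, the compressed score stays bounded however many steps are taken. We cut the sequence into blocks in which about $\ln n$ losses of rank are expected. With high probability, such a block has a compressed score of order $\ln n$ and a product of rank below $r$. Induction then applies to the blocks. The full proof is in the appendix. □

**Proposition 3.3** *Suppose that the moral graph has pathwidth at most $w$, and let $K=k^{w+1}$. Then the digraph admits the rate $g(y)=C(\ln y)^K$, where $C$ depends only on $k$ and $w$.*

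**Proof.** Assign to every node a bag that contains its family. Repeating and deleting bags, we obtain bags $\beta_1,\dots,\beta_n$, one for each node, in which every variable occupies an interval. Put $\beta_0=\varnothing$.

For the node assigned to $\beta_i$, draw a random function $\omega_i$ from configurations of its predecessors to its values. All values $\omega_i(\pi)$ are drawn independently, from $p(\cdot\mid\pi)$. The $i$th *equation* states that the node equals $\omega_i$ of its predecessors. The equations have a unique solution, and its distribution is $\Pr$.

Let $M_i$ have rows indexed by the configurations of $\beta_{i-1}$ and columns indexed by those of $\beta_i$. Put $M_i(z,z')=1$ if $z'$ agrees with $z$, agrees with $e$, and satisfies the $i$th equation. All other entries are zero, and we pad with zeroes to size $K\times K$.

An entry of $M_a\cdots M_b$ counts the solutions of equations $a,\dots,b$ that agree with $e$ and have prescribed values on $\beta_{a-1}\cup\beta_b$. Any other variable involved occurs only in bags between these two, so its own equation is among those imposed. By acyclicity, the count is at most one. The full product is non-zero exactly when $e$ holds.

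The logarithmic derivative at $t=0$ of the probability of $\omega_i$ is
$$\tilde s_i=\sum_\pi\big(\theta(\omega_i(\pi),\pi)-\mathrm E\,\theta(\omega_i(\pi),\pi)\big).$$
Thus $\Delta(e)=\mathrm E[\sum_i\tilde s_i\mid e]$, and the pairs $(M_i,\tilde s_i/K)$ form a Boolean sequence.

Cut this sequence into at most $m$ consecutive parts of length at most $\lceil n/m\rceil$. Their compressed scores $Y_1,Y_2,\dots$ are independent. With $b=(C_K\ln(2+n/m))^K$, Lemma 3.2 gives $\mathrm E\exp(\sum_l Y_l/b)\le2^m$. The products of the parts determine whether $e$ holds. Hence, by Jensen's inequality,
$$\Delta(e)=K\,\mathrm E\Big[\sum_l Y_l\,\Big|\,e\Big]\le Kb\,\Big(m\ln2+\ln\frac1{\Pr(e)}\Big).\qquad\square$$

The power of the logarithm must grow exponentially with $w$. The following example adapts the iterated AND/OR construction used in [Brody & Verbin, 2010].

**Example 3.4** Fix an integer $l\ge1$. A *test of level* $0$ is a fair coin. A test of level $i+1$ consists of $2^l$ groups of $l$ independent tests of level $i$, and one extra coin. It succeeds if all tests in some group succeed and the extra coin shows heads. The first of these events has probability between $1/2$ and $3/4$. We choose the bias of the extra coin so that the test succeeds with probability exactly $1/2$.

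The derivative of this probability with respect to the common success probability at level $i$ is at least
$$\tfrac23\cdot2^l(1-2^{-l})^{2^l-1}\cdot l\,2^{1-l}\ge l/3 .$$
A test of level $d$ therefore has total sensitivity at least $\frac12(l/3)^d$, and it uses at most $4^{ld}$ coins.

The coins can be read one by one with $2d+2$ states of memory, since each level adds only the states "the current group has failed" and "some group has succeeded". For $w\ge2$, we encode each successive state in $u=\lfloor w/2\rfloor$ nodes. A bag holds two states and a coin, so the pathwidth is at most $w$. We can take $d=\lfloor k^u/2\rfloor-1$. Letting $l$ grow gives $T=\Omega((\ln n)^d)$ without any observations. □

## 4 Accumulation under bounded treewidth

A part of a network of small treewidth affects the rest through only a few variables. We will show that passing through these variables destroys a fixed fraction of the accumulated effect, at every scale. The difficulty is that the parts are dependent: each may supply values to another and later receive values from it. We therefore assess each part under the worst possible behaviour of its surroundings.

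Until Proposition 4.6, all conditional probabilities are positive, and a direction and a node $V_r$ are fixed.

Let $U$ be a set of nodes. Its *inputs* are the nodes outside $U$ with a successor in $U$. Its *outputs* are the nodes in $U$ that have a successor outside $U$ or equal $V_r$. Inputs and outputs form the *boundary* $\partial U$, and the other nodes of $U$ are *internal*. Let $\varphi_U$ be the product of the tables of $U$, summed over the internal nodes. It is a function of $\partial U$.

Define $\varphi_U^j$ in the same way, using only the tables and internal nodes of $U$ numbered at most $j$. If $V_j$ is not an output, then $\varphi_U^j=\varphi_U^{j-1}$. If it is an output, then summing $\varphi_U^j$ over $V_j$ gives $\varphi_U^{j-1}$. In that case $q_j=\varphi_U^j/\varphi_U^{j-1}$ is a conditional distribution of $V_j$ given the earlier boundary nodes. The product of the $q_j$ over the outputs is $\varphi_U$.

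**Definition 4.1** *The* increments *and the* score *of $U$ are*
$$d_j=\frac{d}{dt}\ln q_j\Big|_{t=0},\qquad Y_U=\sum_jd_j=\frac{d}{dt}\ln\varphi_U\Big|_{t=0},$$
*where $j$ ranges over the outputs. A* strategy *for $U$ gives, for each input, a conditional distribution given the earlier boundary nodes. Multiplied by $\varphi_U$, it defines a distribution on $\partial U$. For a function $F$ of $\partial U$, we write $\overline{\mathrm E}_UF$ for its largest expectation over all strategies.*

Each $d_j$ has mean zero under $q_j$, so $Y_U$ has mean zero under every strategy.

The quantity $\overline{\mathrm E}_UF$ is found by backward recursion. Put $F^n=F$. Obtain $F^{j-1}$ from $F^j$ by averaging with $q_j$ if $V_j$ is an output, by maximising over $V_j$ if it is an input, and by doing nothing otherwise. Then $\overline{\mathrm E}_UF=F^0$, and the maximum is attained by a deterministic strategy.

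**Lemma 4.2** *Let $U$ be the disjoint union of $U_1,\dots,U_M$. Fix a strategy for $U$, and let $P$ be its product with $\varphi_{U_1}\cdots\varphi_{U_M}$. Then $P$ is a distribution on $\bigcup_i\partial U_i$ that extends the strategy's distribution on $\partial U$. Under $P$:*

1. *$Y_U=\mathrm E[\sum_iY_{U_i}\mid\partial U]$;*
2. *the increments of all the parts, taken in topological order, are martingale differences;*
3. *$\mathrm E\prod_iF_i\le\prod_i\overline{\mathrm E}_{U_i}F_i$ for all non-negative functions $F_i$ of $\partial U_i$.*

**Proof.** Every node of $\bigcup_i\partial U_i$ is either an input of $U$ or an output of exactly one part. So $P$ is a product of conditional distributions, one for each of these nodes given the earlier ones. This shows that $P$ is a distribution and proves the second property.

Summing $\prod_i\varphi_{U_i}$ over the nodes outside $\partial U$ gives $\varphi_U$. This identifies the marginal on $\partial U$, and differentiating the identity gives the first property.

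For the third, consider the backward recursions $F_i^j$. We have $F_i^j\le F_i^{j-1}$ unless $V_j$ is an output of $U_i$. The exception occurs for at most one $i$, and then $F_i^j$ has conditional mean $F_i^{j-1}$. Hence $\prod_iF_i^j$ is a supermartingale in $j$. □

With Jensen's inequality, the lemma yields
$$\overline{\mathrm E}_U\,e^{\lambda Y_U}\le\prod_i\overline{\mathrm E}_{U_i}\,e^{\lambda Y_{U_i}}.\tag{1}$$
The score of a single node is $s_j$ or zero. Taking single nodes as the parts therefore gives $\overline{\mathrm E}_Ue^{\lambda Y_U}\le e^{\lambda^2|U|/8}$. In particular,
$$\overline{\mathrm E}_UY_U^2\le|U|/4,\qquad\overline{\mathrm E}_U\cosh\big(Y_U/\sqrt{|U|}\big)\le2.\tag{2}$$

The central step is that the second moment of a union of many small parts falls short of the sum of their second moments.

**Lemma 4.3** *Let $U$ be the disjoint union of at most $M$ sets $U_i$. Suppose that $U$ and every $U_i$ have at most $h$ outputs, and put $K=k^h$. Let $v,b>0$ satisfy*
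$$\sum_i\overline{\mathrm E}_{U_i}Y_{U_i}^2\le v,\qquad\overline{\mathrm E}_{U_i}\cosh(Y_{U_i}/b)\le2\ \text{ for all }i.$$
*Then, for an absolute constant $C_0\ge1$,*

1. *$\overline{\mathrm E}_U\cosh(Y_U/b')\le2$, where $b'=C_0(\sqrt v+M^{1/3}b)$;*
2. *$\overline{\mathrm E}_UY_U^2\le\big(1-\frac1{16K^2}\big)v+C_0\sqrt{Mh}\;b^2$.*

**Proof (Sketch).** The first property follows from (1). For the second, we embed the martingale $\sum_iY_{U_i}$ in a Brownian motion. By Lemma 4.2, the time this takes can hardly exceed $v$. If the second moment of $Y_U$ were close to $v$, then $Y_U$ would be close to the position of the motion at time $v$, which is Gaussian. Under a deterministic strategy, however, $Y_U$ takes at most $K$ values. The full proof is in the appendix. □

We now apply this loss at every scale.

**Definition 4.4** *A* halving system with $h$ outputs *is a collection of node sets that includes the set of all nodes, such that every member has at most $h$ outputs, and every member with at least three nodes is a disjoint union of at most five members of at most half its size.*

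In such a system, a member $U$ with $|U|\ge2m$ can be partitioned into at most $8m$ members of size at most $|U|/m$. To see this, keep splitting the members that are too large. Among the members that get split, those with size in $(2^j|U|/m,\,2^{j+1}|U|/m]$ are disjoint, so there are fewer than $m/2^j$ of them. Hence fewer than $2m$ splits occur, and each adds at most four members.

**Lemma 4.5** *Consider a halving system with $h\ge1$ outputs, and let $K=k^h$. There are an absolute constant $A$ and a number $\alpha$, with $0<\alpha\le\frac12-c/(K^2\ln K)$, such that every member $U$ satisfies*
$$\overline{\mathrm E}_UY_U^2\le|U|^{2\alpha},\qquad\overline{\mathrm E}_U\cosh\big(Y_U/(A|U|^\alpha)\big)\le2.$$

**Proof.** Put $A=4C_0$ and $\delta=1/(16K^2)$. Let $m$ be the least integer with $m\ge32C_0^2A^4h/\delta^2$ and $m\ge(2A)^6$. Put $M=8m$ and $\alpha=\frac12-\delta/(4\ln M)$. Then $M^{1-2\alpha}=e^{\delta/2}\le2$ and $\ln M=O(\ln K)$.

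We use induction on $|U|$. If $|U|\le M$, then $|U|\le2|U|^{2\alpha}$, and (2) gives both claims.

Otherwise, partition $U$ into at most $M$ members $U_i$ of size at most $|U|/m$. By concavity, $\sum_i|U_i|^{2\alpha}\le M^{1-2\alpha}|U|^{2\alpha}$. So Lemma 4.3 applies with
$$v=e^{\delta/2}|U|^{2\alpha},\qquad b=A(|U|/m)^\alpha\le A\sqrt{v/m}.$$
It gives
$$\overline{\mathrm E}_UY_U^2\le v\big(1-\delta+C_0A^2\sqrt{8h/m}\big)\le v(1-\delta/2)\le|U|^{2\alpha}$$
and $b'\le C_0\sqrt v\,(1+2Am^{-1/6})\le2C_0\sqrt v\le A|U|^\alpha$. □

These lemmas lead to our main result, in which the tables are again arbitrary.

**Proposition 4.6** *There are absolute constants $c,C>0$ such that every acyclic digraph whose moral graph has treewidth at most $w$, with at most $k$ values per variable, admits the rate*
$$g(y)=C\,y^{1/2-\gamma},\qquad\gamma=c\,k^{-5w-19}.$$
*Consequently, every $\varepsilon$-perturbation changes $\Pr(v_r\mid o)$ by at most $50\,C\varepsilon L\,(2+n/L)^{1/2-\gamma}$.*

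**Proof.** We first express the instantiation $e$ by a single node. Take a rooted binary tree decomposition with at most $2n$ bags. For each bag, add a binary node that is true exactly when the bag agrees with $e$ and the new nodes of the child bags are true. The extended network has $n'\le3n$ nodes and treewidth at most $w+3$. The new node of the root bag is true exactly when $e$ holds, and it serves as $V_r$. We extend the direction by zero. By continuity, it suffices to bound the logarithmic derivative of $\Pr(V_r=\mathit{true})$ when all tables of the extended network are positive.

Next we construct a halving system. For every node, attach a copy of a bag containing its family as a new leaf, labelled with the node. Duplicate unlabelled bags until all degrees are at most three. The members are the non-empty label sets of connected subtrees with at most two leaving edges. An output other than $V_r$ occurs in a family inside the subtree and in one outside it, so it lies in the bags at both ends of a leaving edge. A member thus has at most $h=2(w+4)+1$ outputs.

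To split a subtree with at least three labels, delete a vertex such that each remaining component has at most half of the labels. This vertex is unlabelled, and at most three components remain. At most one of them has three leaving edges. In that component, delete the vertex at which the paths between these edges meet. It has degree three and is therefore unlabelled. At most five subtrees remain, each with at most two leaving edges.

Now let $m\ge1$. If $n'<2m$, then $|\Delta(e)|\le2m$. Otherwise, partition the set $V$ of all nodes into at most $8m$ members of size at most $n'/m$. With $b=A(n'/m)^\alpha$, Lemma 4.5 and (1) give $\mathrm E\,e^{Y_V/b}\le4^{8m}$. The boundary of $V$ is $\{V_r\}$, and $Y_V(\mathit{true})=\Delta(e)$. Therefore
$$\Delta(e)\le A(3n/m)^\alpha\Big(8m\ln4+\ln\frac1{\Pr(e)}\Big).$$
Finally, $K=k^{2w+9}$ satisfies $K^2\ln K\le9k^{5w+19}$. The last statement follows from Lemma 2.3. □

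The next example shows that the loss of order $K^{-2}$ in Lemma 4.3 is of the right size.

**Example 4.7** Let $a\ge100$ be an integer and let $b=a/20$. Consider the grid of at most $4a+1$ points formed by the multiples of $1/a$ in $[-1,1]$ and the numbers $\pm a/i$ with $20\le i\le a$.

Take a complete binary tree of depth $d$, with all arcs directed towards the node of interest. Each source is $\pm1$ with equal probabilities. Every other node forms $X=\rho(y+y')$ from the values of its two predecessors, where $\rho>0$ and $2\rho^2=1-9/a^2$. It truncates $X$ to $[-b,b]$ and rounds the result at random, without bias, to an adjacent grid point.

The value $Z$ of every node is symmetric and satisfies $\mathrm EZ^2\le1$ and $\mathrm EZ^4\le13$. Indeed, these bounds for the predecessors give $\mathrm EX^2\le1-9/a^2$ and $\mathrm EX^4\le8$. The grid interval used for rounding has length at most $\max(1,2X^2)/a$, so rounding adds at most $33/(4a^2)$ to the second moment. Also $|Z|\le\max(1,1.1|X|)$, which gives the bound on the fourth moment.

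Fix a source and follow its path to the node of interest. The $d$ values that enter the path from the side are independent. Each lies in $[-b/4,b/4]$ with probability at least $1-6400/a^2$. If they all do, no truncation occurs on the path, and changing the source from $-1$ to $1$ raises the expected final value by $2\rho^d$. In all other cases it does not lower this expectation, because every step is stochastically monotone.

The derivatives of the expected final value with respect to the probabilities of the sources thus sum to at least
$$2\big(2\rho(1-6400/a^2)\big)^d.$$
This expectation is a fixed linear combination of the probabilities of the grid points. Hence some value of the node of interest has $T=\Omega(n^{1/2-C/a^2})$.

For $w\ge2$, we can encode each non-source node in $u=\lfloor(w+1)/3\rfloor$ nodes with $k$ values, and add one node that indicates the value of interest. The moral graph then has treewidth at most $3u-1\le w$. Taking $a=\lfloor(k^u-1)/4\rfloor$ gives $T=\Omega(n^{1/2-Ck^{-2u}})$. If this $a$ is below $100$, the statement is trivial for a suitable $C$. □

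For polytrees, the upper and lower bounds on the gap differ only by a factor of order $\ln k$.

**Corollary 4.8** *Let $T_k(n)$ be the largest total sensitivity of a prior probability in a polytree with at most $n$ nodes, at most $k$ values per variable, and at most two predecessors per node. Then*
$$\frac12-\frac C{k^2}\ \le\ \limsup_{n\to\infty}\frac{\ln T_k(n)}{\ln n}\ \le\ \frac12-\frac c{k^2\ln k}.$$

**Proof.** The lower bound is Example 4.7. For the upper bound, we assume positive tables by continuity, and keep only $V_r$ and its ancestors. These form a tree directed towards $V_r$, in which every connected set has one output. Deleting a central node splits a connected set into that node and at most three connected sets of at most half the size. So Lemma 4.5 applies with $h=1$. In every direction, the derivative of $\Pr(v_r)$ is at most $\mathrm E|Y_V|\le n^\alpha$. □

## 5 Three regimes of accumulation

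A class of graphs is *minor-closed* if it is closed under deleting nodes, deleting edges, and contracting edges. We use two theorems about such classes. A minor-closed class that omits some forest has bounded pathwidth [Robertson & Seymour, 1983]. One that omits some planar graph has bounded treewidth [Robertson & Seymour, 1986].

**Proposition 5.1** *Let $\mathcal G$ be a minor-closed class of graphs, and fix $k\ge2$, $d\ge2$ and $0<\eta\le1$. Let $T(n)$ be the supremum of the total sensitivity over all networks with at most $n$ nodes, a skeleton in $\mathcal G$, at most $k$ values per variable and at most $d$ predecessors per node, and over all probabilities of interest with $\Pr(o)\ge\eta$.*

1. *If $\mathcal G$ omits some forest, then $T(n)=O((\ln n)^D)$ for some $D$.*
2. *If $\mathcal G$ contains all forests but omits some planar graph, then $T(n)=\Omega(n^{0.3})$ and $T(n)=O(n^{1/2-\gamma})$ for some $\gamma>0$.*
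3. *If $\mathcal G$ contains all planar graphs, then $T(n)=\Theta(\sqrt n)$.*

**Proof.** Take a decomposition of the skeleton of width $w$, and add to each bag the predecessors of its nodes. The result is a decomposition of the moral graph, on the same tree, of width less than $(w+1)(d+1)$. The upper bounds now follow from Lemma 2.3 and Propositions 3.3, 4.6 and 2.4.

For the second lower bound, we use the amplifier of [Valiant, 1984]. In a complete binary tree directed towards $V_r$, let each source be true with probability $x=(3-\sqrt5)/2$. Let every other node be true exactly when both its predecessors are false. Since $(1-x)^2=x$, each level multiplies the absolute derivative by $2(1-x)=\sqrt5-1>2^{0.3}$.

For the third, take $N=2^l$ fair sources and add their values in a balanced tree of binary adders, built from gates with two predecessors. Let $V_r$ indicate that the sum is at least $N/2$. Each source is decisive with probability $\Theta(N^{-1/2})$, so $T=\Theta(\sqrt N)$.

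It remains to make this network planar. Draw all arcs from left to right, with each adder in a box of its own and no crossings outside the boxes. An adder at level $i$ has $O(i)$ arcs and can be drawn with $O(i^2)$ crossings. Replace each crossing of values $x$ and $y$ by copies of $x$ and $y$ followed by the nodes $z=x\oplus y$, $x\oplus z$ and $z\oplus y$. This familiar gadget is planar, exchanges the two values, and keeps all arcs directed from left to right. The resulting network has $\sum_iO(i^2N/2^i)=O(N)$ nodes. □

We conclude by showing that the form $L\,g(2+n/L)$ of our bounds reflects a real effect of the evidence.

**Example 5.2** Take a network with $n_0$ nodes and a prior probability of total sensitivity $T_0$. Either the event concerned or its complement has some probability $x\ge1/2$. Add a binary node $G$ that is true with probability $1/(2x)$ on that event and false otherwise. Then $G$ is fair and has total sensitivity at least $T_0/2$.

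Take $m$ copies of this network and a fair source $H$. Add nodes $G_i\oplus H$ and observe them all to be true. With $x_i=\Pr(G_i=\mathit{true})$,
$$\Pr(H=\mathit{false}\mid o)=\frac{\prod_ix_i}{\prod_ix_i+\prod_i(1-x_i)} .$$
Every partial derivative equals one at $x_1=\dots=x_m=1/2$, so $T\ge mT_0/2$. Here $L=1+m\ln2$ and $n=\Theta(mn_0)$, and the pathwidth and treewidth have grown by at most three.

Thus each of our lower bounds $g(n)$ for prior probabilities yields one of order $L\,g(n/L)$ for posterior probabilities. In particular, with $L$ of order $n$, the accumulation can be linear even at bounded pathwidth. □

## 6 Previous work

The derivatives in Definition 2.1 are the sensitivity values of [Laskey, 1995]. The functional form behind them is treated in [Coupé & Van der Gaag, 2002]. Chan and Darwiche showed that the log-odds of a query change by no more than the log-odds of the assessment that is varied [Chan & Darwiche, 2002]. Bounds of this kind, applied table by table, grow linearly with $n$. The bounds along junction trees in [Leonelli *et al.*, 2024] use contraction coefficients of the given tables, whereas ours require no contraction. Independent random errors are studied experimentally in [Henrion *et al.*, 1996] and by variance decomposition in [Ballester-Ripoll & Leonelli, 2024]. Our errors may be coordinated in any way.

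The closest mathematical results concern the *coin problem*, which asks how small a bias a device can detect in $n$ coins. For read-once branching programs with $k$ states, the amplification is polylogarithmic [Brody & Verbin, 2010], with the sharp exponent $k-2$ [Steinberger, 2013]. For those programs, Steinberger's exponent is better than ours. Circuits of bounded pathwidth can be converted into such programs, with doubly exponentially many states [Jha & Suciu, 2012]. For Boolean circuits with fair inputs, a polylogarithmic bound with a doubly exponential exponent therefore follows from earlier work.

Lemma 3.2 replaces the number of states in the exponent by a matrix rank. This yields the singly exponential exponent, which Example 3.4 shows to be necessary, and it accommodates arbitrary tables and evidence. The induction is related to the use of collisions in the work on the coin problem and to the factorisation forests of [Simon, 1990]. Lemma A.1 below is a relative-error counterpart of the weight bound for regular branching programs in [Braverman *et al.*, 2014]. The random functions in Proposition 3.3 are the response functions of [Balke & Pearl, 1994].

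For trees, Valiant's amplification by read-once Boolean formulas was shown to be optimal in [Boppana, 1989], and further Boolean gates are treated in [Dubiner & Zwick, 1997]. The cost of finite messages for hypothesis testing on regular trees is studied in [Kanoria & Montanari, 2011]. Jain, Koehler, Liu and Mossel proved that message passing with bounded memory cannot reach the reconstruction threshold on a regular tree [Jain *et al.*, 2019]. From their work we take the idea that an almost lossless score must be almost Gaussian, which a variable with few values cannot be. In these settings, messages move in one direction along a tree. Proposition 4.6 deals with parts that exchange values in both directions, and we know of no earlier bound with an exponent below one half for general networks of bounded treewidth. The backward recursion that we use is standard for imprecise probability trees [De Cooman & Hermans, 2008].

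## 7 Conclusions

The digraph of a belief network is known to determine which assessments can influence an output. We have shown that, together with the number of values per variable and the probability of the evidence, it also limits their joint influence. For bounded domains and evidence that is not improbable, relative errors accumulate polylogarithmically under bounded pathwidth and with an exponent below one half under bounded treewidth. Among minor-closed classes with a bounded number of predecessors, these width conditions are necessary as well.

The results concern worst-case orders of growth. The constants in Proposition 3.3 are large and the gap in Proposition 4.6 is small, so they do not replace the numerical analysis of a particular network. Two questions remain open: whether the factor $\ln k$ in Corollary 4.8 can be removed, and what the exact exponents are for a given width.

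## References

[Balke & Pearl, 1994] A. Balke, J. Pearl. Probabilistic evaluation of counterfactual queries. *Proceedings of the Twelfth National Conference on Artificial Intelligence*.

[Ballester-Ripoll & Leonelli, 2024] R. Ballester-Ripoll, M. Leonelli. Global sensitivity analysis of uncertain parameters in Bayesian networks. arXiv:2406.05764.

[Boppana, 1989] R.B. Boppana. Amplification of probabilistic Boolean formulas. *Advances in Computing Research*, vol. 5.

[Braverman *et al.*, 2014] M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, vol. 43.

[Brody & Verbin, 2010] J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*.

[Chan & Darwiche, 2002] H. Chan, A. Darwiche. When do numbers really matter? *Journal of Artificial Intelligence Research*, vol. 17.

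[Coupé & Van der Gaag, 2002] V.M.H. Coupé, L.C. van der Gaag. Properties of sensitivity analysis of Bayesian belief networks. *Annals of Mathematics and Artificial Intelligence*, vol. 36.

[De Cooman & Hermans, 2008] G. de Cooman, F. Hermans. Imprecise probability trees: bridging two theories of imprecise probability. *Artificial Intelligence*, vol. 172.

[Dubiner & Zwick, 1997] M. Dubiner, U. Zwick. Amplification by read-once formulas. *SIAM Journal on Computing*, vol. 26.

[Hall & Heyde, 1980] P. Hall, C.C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press.

[Henrion *et al.*, 1996] M. Henrion, M. Pradhan, B. Del Favero, K. Huang, G. Provan, P. O'Rorke. Why is diagnosis using belief networks insensitive to imprecision in probabilities? *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*.

[Jain *et al.*, 2019] V. Jain, F. Koehler, J. Liu, E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *Proceedings of the Conference on Learning Theory*. arXiv:1905.10031.

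[Jha & Suciu, 2012] A. Jha, D. Suciu. On the tractability of query compilation and bounded treewidth. *Proceedings of the International Conference on Database Theory*.

[Kanoria & Montanari, 2011] Y. Kanoria, A. Montanari. Subexponential convergence for information aggregation on regular trees. *Proceedings of the IEEE Conference on Decision and Control*.

[Laskey, 1995] K.B. Laskey. Sensitivity analysis for probability assessments in Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 25.

[Leonelli *et al.*, 2024] M. Leonelli, J.Q. Smith, S.K. Wright. The diameter of a stochastic matrix: a new measure for sensitivity analysis in Bayesian networks. arXiv:2407.04667.

[Robertson & Seymour, 1983] N. Robertson, P.D. Seymour. Graph minors I: excluding a forest. *Journal of Combinatorial Theory, Series B*, vol. 35.

[Robertson & Seymour, 1986] N. Robertson, P.D. Seymour. Graph minors V: excluding a planar graph. *Journal of Combinatorial Theory, Series B*, vol. 41.

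[Simon, 1990] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, vol. 72.

[Steinberger, 2013] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *Proceedings of the IEEE Conference on Computational Complexity*.

[Valiant, 1984] L.G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, vol. 5.

## Appendix

We give the full proofs of Lemmas 3.2 and 4.3. The first needs two preparations. We begin by showing that errors do not accumulate under injective steps.

**Lemma A.1** *Let $(\sigma_1,s_1),(\sigma_2,s_2),\dots$ be finitely many independent pairs, each consisting of a random permutation of $\{1,\dots,N\}$ and a unit score. Let $Z$ be the result of applying the permutations in turn to a fixed element. Then $|\mathrm E[\sum_ls_l\mid Z]|\le N$.*

**Proof.** Put $p_i=\Pr(Z=i)$ and $q_i=\mathrm E[\sum_ls_l;\,Z=i]$. We prove by induction on the number of pairs that
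$$|q_i|\le\sum_j\min(p_i,p_j)\qquad\text{for all }i.$$
This implies the lemma, and it is trivial when there are no pairs.

Append a pair $(\sigma,s)$, and let $X_j=p_{\sigma^{-1}(j)}$. The new quantities are
$$p_j'=\mathrm EX_j,\qquad q_i'=\mathrm E\,q_{\sigma^{-1}(i)}+\mathrm E[sX_i].$$
By induction, the first term of $q_i'$ is at most $\sum_j\mathrm E\min(X_i,X_j)$ in absolute value. Moreover,
$$\min(p_i',p_j')-\mathrm E\min(X_i,X_j)=\min\big(\mathrm E(X_i-X_j)_+,\ \mathrm E(X_j-X_i)_+\big).$$
It therefore suffices to bound $|\mathrm E[sX_i]|$ by the sum over $j$ of the right-hand side.

For $y>0$, the random set $J=\{j:X_j>y\}$ has a fixed size. Let $a=\Pr(i\in J)$. Since $s$ is a unit score, $|\mathrm E[s;\,i\in J]|\le a(1-a)$. Let $J'$ be an independent copy of $J$. If $i\in J\setminus J'$, then some $j$ lies in $J'\setminus J$. Hence
$$a(1-a)\le\sum_j\Pr(X_j\le y<X_i)\,\Pr(X_i\le y<X_j).$$
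Each product is at most the smaller of its two factors. Integrating over $y$ gives the required bound. □

The next lemma allows a sequence to be cut at exceptional steps.

**Lemma A.2** *Let $(M_i,s_i)$ be independent pairs of a matrix and a score of mean zero, with compressed score $Y$. Let $F_i$ be an event determined by the $i$th pair, with $F_1$ certain. Let $\lambda>0$ and $A\ge1$, and assume the following.*

- *Outside $F_i$, we have $\lambda|s_i|\le1$.*
- *Let $a<b$, and let $M$ be a possible value of $M_a$. Condition on none of $F_{a+1},\dots,F_b$ occurring, if this is possible, and recentre the scores. Then the conditional expectation $Y'$ of $s_{a+1}+\dots+s_b$ given $MM_{a+1}\cdots M_b$ satisfies $\mathrm Ee^{\lambda Y'}\le A$.*

*Then*
$$\mathrm Ee^{\lambda Y}\le\exp\Big((A+1)\sum_i\mathrm E\big[e^{\lambda|s_i|};F_i\big]\Big).$$

**Proof.** Let $c_i$ be the mean of $s_i$ conditional on $F_i$ not occurring, with $c_i=0$ if $F_i$ is certain. First reveal the set $J$ of indices at which $F_i$ occurs, together with the pairs at these indices. Then reveal, for each $a\in J$, the product from $M_a$ up to just before the next index in $J$, or up to the end.

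This information determines the full product. Given it, the expected sum of the scores is
$$\sum_{i\in J}s_i+\sum_{i\notin J}c_i+\sum_{a\in J}Y_a'.$$
Given the first stage, the $Y_a'$ are independent, and each is zero or is as in the second assumption. Jensen's inequality therefore gives
$$\mathrm Ee^{\lambda Y}\le\prod_i\Big(A\,\mathrm E[e^{\lambda s_i};F_i]+(1-\Pr(F_i))\,e^{\lambda c_i}\Big).$$
Since $\lambda|c_i|\le1$, we have $e^{\lambda c_i}\le1+2\lambda|c_i|$. Since $s_i$ has mean zero, $(1-\Pr(F_i))|c_i|\le\mathrm E[|s_i|;F_i]$. Using $2x\le e^x$, we find that the $i$th factor is at most $1+(A+1)\mathrm E[e^{\lambda|s_i|};F_i]$. □

**Proof of Lemma 3.2.** We use induction on $r$. For $r=0$, the product is constant and $Y=0$. Suppose that $b\ge1$ is such that $\mathrm Ee^{Y/b}\le2$ for all Boolean sequences of length at most $n$ and rank at most $r-1$. We show that $C_Kb\ln n$ serves for rank $r$.

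*Fixing the row spaces.* By convexity, at the cost of a factor two in the scale, we may treat the scores with odd indices and those with even indices separately. For one parity, condition on the matrices of the other parity. Multiply each remaining random matrix by the fixed matrix that follows it, if any, and discard a fixed first factor. By Jensen's inequality, it suffices to bound the compressed score of the resulting Boolean sequence, which we again denote by $(M_i,s_i)$. For every index $i$ except possibly the last, the rows of $M_i$ now lie in a fixed subspace $R_i$ of dimension at most $r$.

*Forming blocks.* For $i\ge2$, say that $i$ is a *collapse* if the map $x\mapsto xM_i$ is not injective on $R_{i-1}$. Collapses are independent events, and a collapse at $i$ makes the rank of $M_{i-1}M_i$ smaller than $r$.

Let $\Lambda=2\ln n$. Divide the indices greedily into consecutive blocks such that the expected number of collapses in a block, not counting its first index, is at most $\Lambda+1$. In every block but the last, we require it to be at least $\Lambda$. Let $P_l$ be the product and $y_l$ the compressed score of block $l$.

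We apply Lemma A.2 within a block, with $\lambda=1$, cutting at the first index and at the collapses. Between cuts, the partial product up to $i-1$ is a matrix with entries in $\{0,1\}$ and rows in $R_{i-1}$. Multiplication by $M_i$ is injective on its possible values. This map therefore extends to a permutation of the $N=2^{K^2}$ matrices with entries in $\{0,1\}$. By Lemma A.1, we may take $A=e^N$. The same argument applies to the negated scores, so
$$\mathrm Ee^{|y_l|}\le2\exp\big((e^N+1)\,e\,(\Lambda+2)\big)\le e^{C_1\Lambda},$$
where $C_1\ge1$ depends only on $K$.

*Combining the blocks.* The pairs $(P_l,y_l)$ are independent and have the same compressed score as the sequence they came from. Call block $l$ *exceptional* if it is the first or the last block, if $P_l$ has rank at least $r$, or if $|y_l|>(C_1+1)\Lambda$. For a block other than the first and last, each of the latter two events has probability at most $e^{-\Lambda}=n^{-2}$.

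Put $W=2(C_1+1)\Lambda$ and $\lambda=1/(Wb)$. We apply Lemma A.2 to the blocks, cutting at the exceptional ones. Conditional on not being exceptional, $P_l$ has rank at most $r-1$, and $y_l/W$ is a unit score after recentring. By the induction hypothesis and Jensen's inequality, we may take $A=2$.

By the Cauchy–Schwarz inequality and $2\lambda\le1$,
$$\mathrm E\big[e^{\lambda|y_l|};\,l\text{ exceptional}\big]\le e^{C_1\Lambda\lambda}\Pr(l\text{ exceptional})^{1/2}\le2\Pr(l\text{ exceptional})^{1/2}.$$
There are at most $n$ blocks, so these terms sum to at most $2(2+\sqrt2)<7$. Hence $\mathrm Ee^{\lambda Y}\le e^{21}$, and Jensen's inequality gives $\mathrm Ee^{\lambda Y/31}\le2$. With the factor two from the first step, the scale $62Wb=248(C_1+1)\,b\ln n$ serves for rank $r$. □

For the remaining proof, we use Skorokhod's embedding in the following form [Hall & Heyde, 1980, Theorem A.1]. If $\xi$ has mean zero and finitely many values, then a standard Brownian motion $W$ has a stopping time $\tau$, possibly randomised, such that $W(\tau)$ is distributed as $\xi$, $\mathrm E\tau=\mathrm E\xi^2$, and $\mathrm E\tau^2\le C\,\mathrm E\xi^4$.

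**Proof of Lemma 4.3.** Write $Y_i=Y_{U_i}$ and $v_i=\overline{\mathrm E}_{U_i}Y_i^2$. Under every strategy for $U_i$, we have $\mathrm EY_i=0$, $\mathrm Ee^{|Y_i|/b}\le4$ and $\mathrm EY_i^4\le24b^4$.

*The first property.* For $|\lambda|\le1/(2b)$, the inequality $e^x\le1+x+x^2/2+|x|^3e^{|x|}/6$ gives
$$\overline{\mathrm E}_{U_i}e^{\lambda Y_i}\le\exp\big(\lambda^2v_i/2+C|\lambda b|^3\big).$$
By (1), $\overline{\mathrm E}_Ue^{\lambda Y_U}\le\exp(\lambda^2v/2+CM|\lambda b|^3)$. For $\lambda=\pm1/b'$ and $C_0$ large enough, this is at most two.

*The second property.* Choose a deterministic strategy that attains $\overline{\mathrm E}_UY_U^2$. Under it, the outputs of $U$ determine the inputs, so $Y_U$ takes at most $K$ values. We work under the distribution $P$ of Lemma 4.2 and put $Z=\sum_iY_i$. This is the sum of at most $Mh$ martingale differences $d_j$.

We generate the nodes in topological order together with a Brownian motion $W$. Inputs of $U$ are set by the strategy. At an output $V_j$ of a part, we run the motion for a further time $\tau_j$ that embeds the conditional distribution of $d_j$ given the past. We then draw $V_j$ from $q_j$, conditioned on the value obtained for $d_j$.

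The nodes so generated have distribution $P$, and $Z=W(\tau)$ for the stopping time $\tau=\sum_j\tau_j$. We have $\mathrm E\tau=\mathrm EZ^2$. The Itô isometry and the first property of Lemma 4.2 give
$$\mathrm E(W(v)-Z)^2=\mathrm E|v-\tau|=v-\mathrm EZ^2+2\,\mathrm E(\tau-v)_+,$$
$$\mathrm E(Z-Y_U)^2=\mathrm EZ^2-\mathrm EY_U^2 .$$

The density of $W(v)$ is at most $(2\pi v)^{-1/2}$. With probability at least one half, $W(v)$ is therefore at distance at least $\sqrt v/(2K)$ from every value of $Y_U$. Hence
$$\frac v{8K^2}\le\mathrm E(W(v)-Y_U)^2\le2\big(v-\mathrm EY_U^2+2\,\mathrm E(\tau-v)_+\big).\tag{3}$$

It remains to show that $\mathrm E(\tau-v)_+\le C\sqrt{Mh}\,b^2$. Put $R=\sum_iY_i^2$. Let $S_j$ be the sum of the increments before $j$ that belong to the same part as $d_j$. Then
$$\tau-R=\sum_j\big(\tau_j-d_j^2-2d_jS_j\big),$$
and the terms of this sum are martingale differences. Both $S_j$ and $S_j+d_j$ are conditional expectations of some $Y_i$. So $S_j$ and $d_j$ have fourth moments at most $Cb^4$, and $\mathrm E\tau_j^2\le Cb^4$ as well. By orthogonality,
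$$\mathrm E|\tau-R|\le C\sqrt{Mh}\,b^2.\tag{4}$$

For $\mu>0$, the third property of Lemma 4.2 gives $\mathrm E\prod_i(1+\mu Y_i^2)\le e^{\mu v}$. Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, the variable
$$\xi=\mu(R-v)-\tfrac12\mu^2\sum_iY_i^4$$
satisfies $\mathrm Ee^\xi\le1$, and hence $\mathrm E\xi_+\le1$. Taking $\mu=1/(\sqrt M\,b^2)$, we obtain
$$\mathrm E(R-v)_+\le\frac1\mu+12\mu Mb^4=13\sqrt M\,b^2.\tag{5}$$
Substituting (4) and (5) into (3) proves the second property. □
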